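# Can Immunity Be Fast? A Logarithmic Round Bound for Elections without Infinitely-Often Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy profile is immune if deviating players cannot hurt the others. We ask how many rounds $m$ players need to draw a winner by an immune protocol, when all but one of them may deviate. The knockout tournament takes $O(\log m)$ rounds and needs only one-way functions. We show that it is optimal up to a constant factor, unless infinitely-often semi-honest oblivious transfer exists.

The bound applies to every efficient protocol without trusted setup whose numbers of players and rounds stay fixed as the security parameter grows. It holds even if an honest player is promised only a $1/\mathrm{poly}(m)$ chance of winning. It is unconditional in the ideal commit-and-reveal model and in the random oracle model. Earlier bounds covered only commit-and-reveal protocols, and gave $\Omega(\log m/\log\log m)$ for approximate immunity. We also obtain a trade-off between rounds and winning probability, and extend the bound to coalitional Nash equilibria and coalitional envy-proofness with error at most $1/(2m)$.

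## 1 Introduction

We study players who must award a prize among themselves without a trusted party. They may be running a lottery, or electing the proposer of the next block in a ledger. Such a draw invites spite. A player who already knows that she has lost pays nothing for walking away, and walking away may change which of her rivals wins.

Yu [Yu17] compared three stability notions that bear on this behavior: Nash equilibrium, immunity and envy-proofness. That paper studied their existence and complexity in normal-form games, and pointed to secure protocols as a place to develop them. In a protocol the designer chooses the game, so the question becomes what each notion costs. Let us look at immunity first.

**Definition 1.1 (Immune election, informal).** A protocol that elects one of $m$ players is *immune* if every player who follows it wins with probability at least $1/m$, whatever the others do.

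| $s_1+s_2 \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $P_3$ opens | $P_1$ | $P_2$ | $P_3$ | $P_1$ | $P_2$ | $P_3$ |
| $P_3$ quits | $P_1$ | $P_2$ | $P_1$ | $P_2$ | $P_1$ | $P_2$ |

*Figure 1: The winner of a three-player draw when $s_3=0$. Honest play is a Nash equilibrium, but it is neither immune nor envy-proof.*

As an example, let three players seal random numbers $s_i\in\mathbb Z_6$ in envelopes and then open them. The sum of the opened numbers, modulo the number of openers, selects one opener. No single player can raise her chance above $1/3$. However, if $P_3$ quits in column 3 of Figure 1, she halves the chance of $P_1$ at no cost to herself.

The usual remedy is a knockout tournament of two-player coin tosses in which a quitter loses her match. It is immune, but it takes $\Theta(\log m)$ rounds. This paper shows that the delay can be avoided only with cryptography as strong as oblivious transfer (OT). Suppose that infinitely-often OT does not exist, and fix $m$ and $r$. Then in every efficient $r$-round election without setup, and for every $c\ge1$, some player's winning probability can be pushed down to essentially

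$$\left(\frac{2\,(2^{32}c^2)^r}{m}\right)^{c}$$

for infinitely many values of the security parameter. The attackers only choose their random tapes and decide when to quit.

We fix the model in Section 3 and give two simple protocols in Section 4. In Section 5 we state the main theorem, which also allows several prizes. Its core, in Section 6, is a lower bound for all protocols in which the conditional expectations given the coalitions' views commute. In Section 7 we show that they do commute, as far as efficient algorithms can tell, unless the protocol yields infinitely-often OT. Finally, in Section 8 we return to the three stability notions and to smaller coalitions.

## 2 Related Works and Discussion

### 2.1 Terminology for Immunity-Related Notions

Immunity was defined by Abraham, Dolev, Gonen and Halpern [ADGH06]. Gradwohl and Reingold [GR14] studied its approximate version in large games. In cryptography the same requirement is called *maximin fairness*, and the requirement that a coalition cannot raise its total payoff is called *CSP fairness* [CGLPS18]. Envy-proofness is used in the sense of [Yu17]: it compares the changes in utility that a deviation causes.

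### 2.2 Rounds and Assumptions in Protocols

**Fair Leader Election.** Chung, Chan, Wen and Shi [CCWS21] proved a logarithmic lower bound for perfectly fair protocols in which every commitment is opened immediately. They also gave approximately fair protocols with $O(\log\log m)$ rounds, which Komargodski, Matsuo, Shi and Wu [KMSW22] improved to $O(\log^*m)$. These protocols need many honest players. Tournaments remain the basis of hash-only lotteries [LCP26].

The closest work is by Klein, Komargodski and Zhu [KKZ24], again for commit-and-reveal protocols. They proved that approximate fairness against very large coalitions needs $\Omega(\log m/\log\log m)$ rounds. Against $m-1$ deviators, we remove the $\log\log m$ factor. We also remove the restriction on the protocol, which may now keep secrets across rounds and compute on them. Their second bound, for perfect fairness against coalitions of size $m^{\Omega(1)}$, is incomparable to ours.

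**Minimal Assumptions.** Haitner, Nissim, Omri, Shaltiel and Silbak [HNOSS20] showed that a two-party protocol with one-bit outputs either looks uncorrelated to efficient observers or yields infinitely-often key agreement. Haitner, Makriyannis and Omri [HMO18] used this to make the coin-tossing attack of Cleve and Impagliazzo [CI93] efficient. Section 7 follows their plan, with conditional expectations in a limit space in the place of their forecasters. OT was derived from another weak primitive, differentially private XOR, in [HMSS19].

**Borrowed Ideas.** Our passage to Gaussian variables goes back to Witsenhausen [Wit75], and the passage from a noisy channel to OT to Crépeau and Kilian [CK88]. In Section 6, the count of pivotal players is a Margulis–Russo type argument, and the repeated batches resemble the iteration in [ALWZ21].

**Scope.** Our attacks take time polynomial in the security parameter, with constants that depend on $m$. The bounds therefore apply to any family that is secure for each $m$ and has $r(m)$ rounds. They do not cover protocols whose round count grows with the security parameter, or whose security is claimed only when $m$ grows with it. We have not optimized the constants.

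## 3 Definition

Logarithms are to base 2, and $\kappa$ is the security parameter. *Efficient* means uniform probabilistic time polynomial in $\kappa$. We write $W+i$ and $W-i$ for adding and removing an element, and we identify events with their indicators.

**Definition 3.1 (Protocol).** An $(m,r,K)$-protocol, where $m,r,K\ge1$ do not depend on $\kappa$, is described as follows:

- The players $P_1,\dots,P_m$ hold independent uniform tapes $s_1,\dots,s_m$.
- In each of $r$ rounds, each player broadcasts a message computed in deterministic polynomial time from her tape and the earlier transcript. A player who *quits* is silent from then on.
- A deterministic polynomial-time function of the final transcript names at most $K$ winners.

The protocol is *finite* if it does not depend on $\kappa$.

**Definition 3.2 (Attack and value).** An *attack on $P_i$* is an efficient algorithm that controls all other players. It chooses their tapes before the protocol starts. In each round it hears the message of $P_i$ and then decides which of them quit. The rest send their prescribed messages. The *value* of a protocol $\Pi$ is

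$$\mathrm{val}(\Pi)=\inf_{i,\ \text{attack on }P_i}\ \liminf_{\kappa\to\infty}\Pr[P_i\text{ wins}].$$

An immune election has value at least $1/m$. Private channels would change nothing, because every message has an endpoint in the coalition.

In the ideal commit-and-reveal model, each round consists of committing to messages and then opening them. A protocol in that model is a finite protocol in our sense, and our attacks are legal there.

**Definition 3.3 (Oblivious transfer).** Consider an efficient two-party protocol in which Alice outputs random bits $x_0,x_1$, and Bob outputs a random bit $\beta$ and a bit $y$. It is an *$\epsilon$-weak OT on* $\mathcal I\subseteq\mathbb N$ if, for each efficient guesser and all large $\kappa\in\mathcal I$, the following hold in an honest execution:

- $\Pr[y\ne x_\beta]\le\epsilon$.
- The bit $\beta$ is guessed from Alice's view with probability at most $\frac12+\epsilon$.
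- The bit $x_{1-\beta}$ is guessed from Bob's view with probability at most $\frac12+\epsilon$.

It is an *infinitely-often OT* (io-OT) if $\mathcal I$ is infinite and the error and both advantages are negligible on $\mathcal I$.

The lower bound uses two published results.

**Fact A ([Wul07]).** There is an absolute constant $\epsilon_0>0$ such that an $\epsilon_0$-weak OT can be amplified to an OT with negligible error and advantages.

The construction and its uniform black-box reduction keep the security parameter fixed, so Fact A applies on any infinite set $\mathcal I$.

**Fact B ([BM09]; see also [DLMM11]).** Consider a two-party protocol that makes polynomially many queries to a random oracle, and let $\eta>0$. There is an eavesdropper who reads the transcript, makes polynomially many queries, and has the following property. Conditioned on her view, the two parties' views are within expected statistical distance $\eta$ of a product distribution.

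## 4 Warm-up for Immune Elections

We first see what few rounds can achieve. Without any assumption, a shorter tournament still gives every player some chance.

**Lemma 1.** *There is a finite $(m,r,1)$-protocol of value at least $2^{-r m^{1/r}}$.*

*Proof.* Use a tournament tree of depth $r$ and arity $g=\lceil m^{1/r}\rceil$. At each node, every two contestants play a duel, decided by the XOR of one fresh bit from each. A quitter loses her duels, and a contestant advances if she wins all of hers. An honest contestant advances with probability at least $2^{-(g-1)}$, whoever quits. ∎

Secure computation does much better, which explains why OT appears in our main theorem. A coalition is *semi-malicious* if it chooses its inputs and tapes, and otherwise follows the protocol or quits. Two-round OT with this security gives two-round multiparty computation with the same security [BL18].

**Lemma 2.** *If two-round semi-malicious OT exists, then for each fixed $m$ there is an $(m,3,1)$-protocol of value $1/m$.*

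*Proof.* In the first two rounds, each nonempty set $S$ of players runs its own secure computation, which is dropped if a member quits. From the members' random inputs it draws a uniform order of $S$. It gives each pair in $S$ random XOR-shares of the bit saying which of the two comes first.

Let $S^*$ be the set of players who speak in both rounds. In round three they publish their shares for $S^*$, and the earliest player among those who publish wins.

If $P_i$ is first in the order of $S^*$, she wins whoever quits in round three. Before that round, the coalition's view can be simulated from its outputs. These reveal only the relative order of $S-i$ for each $S$, which is independent of whether $P_i$ is first. Hence she wins with probability at least $\mathbb E[1/|S^*|]-o(1)\ge 1/m-o(1)$. ∎

## 5 On the Number of Rounds

We now state the main theorem. In the random oracle model, an attack may be any algorithm that makes polynomially many queries. The guarantee there must hold for almost every fixed oracle $H$, since otherwise $H(0)$ could name the winner as a trusted party would.

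**Theorem 1.** *Let $\Pi$ be an $(m,r,K)$-protocol, let $c\ge1$ be real, and put*
$$\theta=\left(\frac{2K\,(2^{32}c^2)^r}{m}\right)^{c}.$$

1. *If io-OT does not exist, then $\mathrm{val}(\Pi)\le\theta$.*
2. *If $\Pi$ is finite, then $\mathrm{val}(\Pi)\le\theta$.*
3. *If $\Pi$ uses a random oracle and $\mathrm{val}(\Pi^H)\ge\gamma$ for almost every $H$, then $\gamma\le\theta$.*

We defer the proof to Section 7.2 and first draw two consequences.

**Corollary 2.** *In any of the three settings of Theorem 1, suppose that the value is at least $\gamma$, and let $M=m/(2K)>1$.*

1. *If $\gamma\ge M^{-d}$ with $d\ge1$, then $r\ge \dfrac{\log M}{68+4\log d}$.*
2. *If $r\le\frac1{64}\log M$, then $\log(1/\gamma)\ge 2^{-11}\,r\,M^{1/(4r)}$.*

*Proof.* For the first item, take $c=2d$. The theorem gives $(2^{34}d^2)^r\ge\sqrt M$. For the second, take $c=2^{-16}M^{1/(4r)}\ge1$. The theorem gives $\gamma\le M^{-c/2}$, and $\log M\ge64r$. ∎

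Together with Lemma 1, this determines the trade-off for one prize up to the constant in the exponent. In these settings, when $r$ is at most a small constant times $\log m$, the best value is $2^{-r\,m^{\Theta(1/r)}}$.

## 6 On Commuting Views

A *schedule* is a sequence $T=(T_1,\dots,T_u)$ of nonempty sets with $[m]\supseteq T_1\supseteq\dots\supseteq T_u$ and $u\le r$. It lists who speaks in each round, and it is *full* if $u=r$. We write $R(T)=T_u$, with $R(\emptyset)=[m]$, and $(T,S)$ for $T$ followed by $S\subseteq R(T)$.

In the next definition, $\mathcal F_i(T)$ stands for what the coalition against $P_i$ knows after $T$. All statements about random variables hold almost surely.

**Definition 6.1 (View system).** A *view system* is a probability space with a complete σ-algebra $\mathcal F_i(T)$ for each $i$ and $T$, and a random set $\mathrm{Win}(T)$ of at most $K$ players for each full $T$. It must satisfy the following:

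- If $i\notin S$, then $\mathcal F_i(T,S)=\mathcal F_i(T)$.
- If $i\in S$, then $\mathcal F_i(T,S)$ is a σ-algebra $\mathcal F_i^+(T)\supseteq\mathcal F_i(T)$ that does not depend on $S$.
- $\mathrm{Win}(T)$ is $\mathcal F_i(T)$-measurable for every $i$.

The system is *commuting* if, for each $T$, the $m$ operators $\mathbb E[\,\cdot\mid\mathcal F_i(T)]$ commute.

For $i\in R(T)$, define the *prospect* of $P_i$ by backward induction. If $T$ is full, let $\gamma_i(T)=\mathbf 1[i\in\mathrm{Win}(T)]$. Otherwise let

$$\gamma_i(T)=\mathbb E\Big[\min_{S:\ i\in S\subseteq R(T)}\gamma_i(T,S)\ \Big|\ \mathcal F_i(T)\Big].$$

This is her winning probability, as the coalition sees it, when the coalition quits in the most harmful way.

**Theorem 3.** *In a commuting view system, $\Pr[\gamma_i(\emptyset)\le\theta]>0$ for some $i$, where $\theta$ is as in Theorem 1.*

The difficulty is that the coalition must fix its tapes before it hears the victim, and the victim's message may change which tapes are harmful. The idea is to collect several small batches of players, each with tapes that defeat a constant fraction of the victim's remaining good messages. After hearing the victim, the coalition keeps a set that defeats her message, and everyone else quits. The batches shrink geometrically with the size of the prospect they must defeat. For this reason each round costs only a constant factor in the number of players.

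### 6.1 Proof of Theorem 3

For $A\subseteq[m]$, let
$$\mathcal G_T(A)=\bigcap_{i\notin A}\mathcal F_i(T),$$
and let $\mathbb E^T_A$ be the conditional expectation given $\mathcal G_T(A)$. We omit $T$ when it is fixed. For a finite protocol, this amounts to conditioning on the transcript and the tapes of $A$.

By commutation, $\mathbb E_A$ is the product of the operators $\mathbb E[\,\cdot\mid\mathcal F_i(T)]$ over $i\notin A$. Hence

$$\mathbb E_A\mathbb E_B=\mathbb E_{A\cap B}.\tag{1}$$

Let $W,A,B$ be disjoint, and let $X$ and $Y$ be bounded and measurable in $\mathcal G(W\cup A)$ and $\mathcal G(W\cup B)$ respectively. Then (1) gives

$$\mathbb E_W[XY]=\mathbb E_W[X\cdot\mathbb E_{W\cup A}Y]=\mathbb E_WX\cdot\mathbb E_WY.\tag{2}$$

We also note that $\gamma_i(T)$ is $\mathcal F_{i'}(T)$-measurable for every $i'\notin R(T)$. This is clear for full $T$. Otherwise, by induction, each $\gamma_i(T,S)$ is measurable in $\mathcal F_{i'}(T,S)=\mathcal F_{i'}(T)$, and so is their minimum. By commutation, conditioning on $\mathcal F_i(T)$ preserves this. In particular,

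$$\gamma_i(T,S)\text{ is measurable in both }\mathcal F_i^+(T)\text{ and }\mathcal G_T(S).\tag{3}$$

**One batch.** Fix a schedule $T$ that is not full, and write $R=R(T)$. Fix also a threshold $\vartheta$ and an integer $\ell\ge1$. For $W\subseteq R$ and $i\in R\setminus W$, define

$$A_i(W)=\{\gamma_i(T,S)>\vartheta\text{ for all }S\text{ with }i\in S\subseteq W+i\},\qquad p_i(W)=\mathbb E_WA_i(W).$$

Thus $A_i(W)$ says that no subset of $W$ defeats the next message of $P_i$. By (3), it is measurable in $\mathcal F_i^+(T)$ and in $\mathcal G(W+i)$. If $W\subseteq W'\subseteq R-i$, then $A_i(W')\le A_i(W)$, so (1) gives

$$p_i(W')\le\mathbb E_{W'}A_i(W)=p_i(W).\tag{4}$$

For an $\ell$-set $S\subseteq R$, let $G_S$ be the event that at least $\ell/2$ players $i\in S$ have $\gamma_i(T,S)\le\vartheta$. It lies in $\mathcal G_T(S)=\mathcal G_{(T,S)}(S)$.

**Lemma 3.** *Suppose that $\mathbb E^{(T,S)}_\emptyset G_S\ge2^{-\ell}$ for every $\ell$-set $S\subseteq R$. Let $W,D\subseteq R$ be disjoint with $|D|\ge64\ell$, and let $0<\delta<1$. Call $U\subseteq D$ effective if*
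$$\sum_{i\in D\setminus U}d_i(U)\ge\frac{|D|}{512},\qquad\text{where } d_i(U)=1-\frac{p_i(W\cup U)}{p_i(W)}.$$
*On the event that $p_i(W)>\delta$ for all $i\in D$, some nonempty $U\subseteq D$ with $|U|\le32\ell$ satisfies*
$$\Pr[U\text{ is effective}\mid\mathcal G(W)]\ge2^{-9\ell}\delta^{32\ell}.$$

*Proof.* We work on the stated event, which lies in $\mathcal G(W)$. For $U\subseteq D$, put $A_U=\prod_{i\in U}A_i(W)$. By (2), $\mathbb E_WA_U=\prod_{i\in U}p_i(W)\ge\delta^{|U|}$. Define the tilted conditional expectation
$$Q(Z)=\mathbb E_W[ZA_D]\,/\,\mathbb E_WA_D.$$
If $Z$ is $\mathcal G(W\cup U)$-measurable, then (2) gives

$$Q(Z)=\mathbb E_W[ZA_U]\,/\,\mathbb E_WA_U.\tag{5}$$

First, we show that $Q(G_S)\ge2^{-\ell}$ for every $\ell$-set $S\subseteq D$. For $i\in S$, the event $A_i(W)$ lies in $\mathcal F_i^+(T)$ and in $\mathcal F_{i'}(T)$ for all $i'\notin W+i$. So $A_S$ lies in $\mathcal G_{(T,S)}(W)$, and this σ-algebra contains $\mathcal G_T(W)$. Applying (1) at the schedule $(T,S)$,
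$$\mathbb E_W^{(T,S)}G_S=\mathbb E_W^{(T,S)}\mathbb E_S^{(T,S)}G_S=\mathbb E_\emptyset^{(T,S)}G_S\ge2^{-\ell}.$$
Hence $\mathbb E_W[G_SA_S]\ge2^{-\ell}\,\mathbb E_WA_S$, and (5) applies.

Second, we find a size at which few players are pivotal. Let $H_U\in\mathcal G(U)$ be the event that $G_S$ holds for some $\ell$-set $S\subseteq U$. Let $q_u$ be the average of $Q(H_U)$ over all $u$-sets $U\subseteq D$. Then
$$2^{-\ell}\le q_\ell\le q_{\ell+1}\le\dots\le q_{32\ell}\le1.$$
There is a $v$ with $\ell<v\le32\ell$ and

$$q_v-q_{v-1}\le\frac{\ell}{4v}\,q_v.\tag{6}$$

Indeed, otherwise
$$q_\ell<\prod_{v=\ell+1}^{32\ell}\Big(1-\frac\ell{4v}\Big)\le\exp\Big(-\frac\ell4\ln\frac{32\ell+1}{\ell+1}\Big)\le2^{-\ell}.$$

Third, we pass from the members of a batch to an outsider. Choose a uniform $v$-set $V\subseteq D$ and a uniform $i\in V$, and put $U=V-i$. Let $\bar Q$ denote $Q$ averaged over this choice. When $H_V$ holds, $A_i(W\cup U)$ fails for at least $\ell/2$ choices of $i$. Since $H_U\le H_V$, inequality (6) gives

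$$\bar Q\big(H_U\,(1-A_i(W\cup U))\big)\ge\frac{\ell}{2v}q_v-(q_v-q_{v-1})\ge\frac{\ell}{4v}q_v\ge\frac{q_{v-1}}{128}.$$

For fixed $U$ and $i$, apply (5) to the set $U+i$, condition on $\mathcal G(W\cup U)$, and use (4). This yields

$$Q\big(H_U(1-A_i(W\cup U))\big)=\frac{\mathbb E_W\big[H_UA_U\,(A_i(W)-A_i(W\cup U))\big]}{p_i(W)\,\mathbb E_WA_U}=Q\big(H_U\,d_i(U)\big).$$

Let $d(U)\in[0,1]$ be the average of $d_i(U)$ over $i\in D\setminus U$. We have shown that $\bar Q(H_U\,d(U))\ge q_{v-1}/128$.

Finally, let $Z_U=\{d(U)\ge1/256\}$. Since $H_U\,d(U)\le H_U/256+Z_U$, we get $\bar Q(Z_U)\ge q_{v-1}/256\ge2^{-9\ell}$. So some $U$ of size $v-1$ has $Q(Z_U)\ge2^{-9\ell}$. By (5), $\mathbb E_WZ_U\ge2^{-9\ell}\delta^{32\ell}$. On $Z_U$ the set $U$ is effective, because $|D\setminus U|\ge|D|/2$. ∎

**The induction.** Put $\Lambda=2^{32}c^2$ and $n_j=2K\Lambda^j$. The following claim, applied to $T=\emptyset$, implies Theorem 3.

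**Claim 1.** *Let $T$ have $j$ rounds left, and let $k=|R(T)|$. Conditioned on $\mathcal G_T(\emptyset)$, with probability at least $2^{-k}$, at least $k/2$ players $i\in R(T)$ have $\gamma_i(T)\le(n_j/k)^c$.*

*Proof.* If $k\le n_j$, there is nothing to prove, so assume $k>n_j$. If $j=0$, then at least $k-K\ge k/2$ players have prospect zero.

Now let $j\ge1$, and assume the claim for $j-1$. Write $R=R(T)$ and $\vartheta^*=(n_j/k)^c$. For $b=1,2,\dots$, put

$$x_b=\frac{4k}{\Lambda2^b},\qquad\ell_b=\lceil x_b\rceil,\qquad\vartheta_b=\Big(\frac{n_{j-1}}{x_b}\Big)^c=2^{c(b-2)}\vartheta^*,\qquad\delta_b=2^{-(c+1)b}.$$

Call $b$ a *stage* if $\vartheta_b<1$. There are finitely many stages. In each of them $x_b>n_{j-1}\ge2$, so $\ell_b\le8k/(\Lambda2^b)$. By induction, the hypothesis of Lemma 3 holds for $\vartheta=\vartheta_b$ and $\ell=\ell_b$. We write $A_i^b$ and $p_i^b$ for the corresponding quantities.

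*The process.* Start with $W=\emptyset$ and run the stages in order. In stage $b$, let
$$D=\{i\in R\setminus W:\ p_i^b(W)>\delta_b\}.$$
If $|D|\le k/(8b^2)$, the stage ends. Otherwise $|D|\ge64\ell_b$, because $\Lambda\ge2^{12}b^2/2^b$. Take the first set $U$, in some fixed order, that satisfies the conclusion of Lemma 3. If $U$ is not effective, the process fails. If it is, add $U$ to $W$, recompute $D$, and repeat.

The event that the process follows a given history up to $W$ lies in $\mathcal G(W)$, and so does its next choice of $U$. Assign the *price* $128cb\ell_b$ to a step in stage $b$. This is at least $9\ell_b+32\ell_b(c+1)b$. So, given $\mathcal G(W)$, the step succeeds with probability at least $2^{-\text{price}}$. It adds at most $\text{price}/4$ players to $W$.

*The total price.* During stage $b$, consider the potential
$$\Psi=\sum_{i\in R\setminus W}\max\big\{0,\ 1+\ln(p_i^b(W)/\delta_b)\big\}.$$
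It starts at no more than $k(1+\ln(1/\delta_b))\le4cbk$, and by (4) no term ever increases. The term of a player $i\in D\setminus U$ is at least 1 before a step, so the step lowers it by at least $d_i(U)$. A successful step therefore lowers $\Psi$ by at least $|D|/512\ge k/(2^{12}b^2)$.

Hence stage $b$ has at most $2^{14}cb^3$ successful steps. Since $\sum_b b^42^{-b}=150$, any history of successful steps has total price at most
$$\sum_b2^{14}cb^3\cdot128cb\cdot\frac{8k}{\Lambda2^b}\le\frac{150}{256}\,k<k.$$

Now use backward induction over the finite tree of histories. After a successful history of total price $z$, the process finishes with conditional probability at least $2^{-(k-z)}$. So it finishes with probability at least $2^{-k}$, given $\mathcal G_T(\emptyset)$.

*When the process finishes.* The final set $W$ has at most $k/4$ players. The sets $D$ at the ends of the stages have at most $\sum_bk/(8b^2)<k/4$ players in total. At least $k/2$ players of $R$ lie in none of these sets. By (4), each of them has $p_i^b(R-i)\le\delta_b$ in every stage.

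Prospects lie in $[0,1]$, so
$$\min_{S\ni i}\gamma_i(T,S)\le\vartheta_1+\sum_{\text{stages }b}\vartheta_{b+1}\,A_i^b(R-i).$$
By (1), the conditional expectation of $A_i^b(R-i)$ given $\mathcal F_i(T)=\mathcal G([m]-i)$ is $p_i^b(R-i)$. For each of these players we conclude that
$$\gamma_i(T)\le\vartheta_1+\sum_b\vartheta_{b+1}\delta_b\le2^{-c}\vartheta^*\Big(1+\sum_{b\ge1}2^{-b}\Big)\le\vartheta^*.\qquad∎$$

## 7 On Efficient Attacks

Theorem 3 concerns conditional expectations, which an efficient coalition may be unable to compute. We therefore build a view system that contains only efficiently computable information.

Let $\tau(T)$ be the transcript produced by the tapes $s$ under the schedule $T$. Let $\omega=(\omega_1,\omega_2,\dots)$ be independent infinite random strings, which serve as the attacker's coins. Put
$$V_i(T)=(\tau(T),\,s_{-i},\,\omega).$$

**Definition 7.1 (Test).** A *test of type $(T,i)$* is a deterministic polynomial-time function of $V_i(T)$. It reads from a fixed finite set of the strings $\omega_z$, and takes values in a fixed finite set. A *simple function* of that type is a real function of such a test.

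There are countably many tests. By a diagonal argument, there is an infinite set $\mathcal I\subseteq\mathbb N$ along which the joint distribution of every finite family of tests converges. By Kolmogorov's extension theorem, these limits define one probability space, with a coordinate for each test. We call it the *limit space*. Let $\mathcal F_i(T)$ be the completed σ-algebra generated by the tests of type $(T,i)$.

A tuple of tests of one type is again a test. So the simple functions of type $(T,i)$ are dense in $L^1(\mathcal F_i(T))$ and in $L^2(\mathcal F_i(T))$.

An identity between tests that holds for every $\kappa$ also holds in the limit space. If $i\notin S$, then $V_i(T,S)$ and $V_i(T)$ are efficiently computable from each other. If $i\in S$, then $V_i(T,S)$ is equivalent in the same way to $V_i(T)$ together with the next message of $P_i$. For full $T$, the set of winners is a test of every type $(T,i)$. Hence the limit space is a view system.

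**Lemma 4.** *If $\Pr[\gamma_i(\emptyset)\le\theta]=\alpha>0$ in the limit space, then $\mathrm{val}(\Pi)\le\theta$.*

*Proof.* Fix $0<\eta<\alpha$. Choose a $\{0,1\}$-valued test $I_\emptyset$ of type $(\emptyset,i)$ within $\eta$, in $L^1$, of the event $\{\gamma_i(\emptyset)\le\theta\}$. For each $T$ with $i\in R(T)$, choose a simple function $\tilde\gamma_i(T)$ of type $(T,i)$ within $\eta$ of $\gamma_i(T)$ in $L^1$.

The attacker samples $s_{-i}$ and $\omega$, and plays only if $I_\emptyset=1$. After a schedule $T$ it hears $P_i$, so it can compute $V_i(T,S)$ for every $S\ni i$. It chooses the set $S$ that minimizes $\tilde\gamma_i(T,S)$, and all other players quit.

Let $I_T$ indicate that the attacker plays and follows $T$. This is a test of type $(T,i)$, so in the limit space
$$\sum_{S\ni i}\mathbb E[I_{(T,S)}\gamma_i(T,S)]\le\mathbb E\big[I_T\min_{S\ni i}\gamma_i(T,S)\big]+2^{m+1}\eta=\mathbb E[I_T\gamma_i(T)]+2^{m+1}\eta.$$

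Let $a_\kappa$ be the probability that the attacker plays, and $w_\kappa$ the probability that it plays and $P_i$ wins. Sum the last inequality over all schedules that are not full. With limits taken along $\mathcal I$, we get

$$\lim w_\kappa\le\theta\lim a_\kappa+O_{m,r}(\eta),\qquad\lim a_\kappa\ge\alpha-\eta.\tag{7}$$

Now let the attacker resample up to $\kappa$ times until $I_\emptyset=1$. Then $P_i$ wins with probability at most $w_\kappa/a_\kappa+(1-a_\kappa)^\kappa$. Since $a(1-a)^\kappa\le1/\kappa$, this implies

$$w_\kappa\ge\mathrm{val}(\Pi)\,a_\kappa-o(1).\tag{8}$$

Combine (7) and (8), and let $\eta\to0$. ∎

It remains to see when the limit space is commuting.

**Lemma 5.** *If the limit space is not commuting, then io-OT exists.*

The idea is that two projections that do not commute have a pair of directions at an angle strictly between $0$ and $\pi/2$. Independent repetitions turn these directions into correlated Gaussians, and then into a noisy channel whose noise neither party can predict.

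### 7.1 Proof of Lemma 5

Suppose that the conditional expectations $\pi_A$ and $\pi_B$ onto $\mathcal A=\mathcal F_i(T)$ and $\mathcal B=\mathcal F_j(T)$ do not commute.

Define a two-party *run* as follows. Alice samples $s_{-i}$ and the bits of $\omega$ that will be needed, and sends Bob all of this except $s_j$. Bob samples $s_i$. They then generate $\tau(T)$, with Bob speaking for $P_i$ and Alice for the rest. Alice's view is contained in $V_i(T)$ and Bob's in $V_j(T)$. Each can evaluate any agreed simple function of the corresponding type.

**Two correlated functions.** The operator $C=\pi_A\pi_B\pi_A$ is self-adjoint with spectrum in $[0,1]$, and
$$(\pi_B\pi_A-C)^*(\pi_B\pi_A-C)=C-C^2.$$
If $C=C^2$, then $\pi_B\pi_A=C$ would be self-adjoint, and the two projections would commute. So the spectrum contains a point $\rho^2$ with $0<\rho<1$. Put $\sigma^2=1-\rho^2$. The implicit constants below depend only on $\rho$.

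For small $\eta$, take a unit vector $f$ in the spectral subspace of $C$ for $(\rho^2-\eta,\rho^2+\eta)$. It is $\mathcal A$-measurable and orthogonal to the constants. Let $g=\pi_Bf/\rho$. After approximating and centering, we obtain mean-zero simple functions $f$ of Alice and $g$ of Bob with
$$\|f\|_2,\ \|g\|_2=1+O(\eta),\qquad\|\pi_Bf-\rho g\|_2,\ \|\pi_Ag-\rho f\|_2=O(\eta).$$

Consider $n$ independent runs, where $n$ does not depend on $\kappa$. Let $f_z,g_z$ be the values in run $z$.

**Claim 2.** *Let $\varphi$ be a real function of $(f_z,g_z)_{z\le n}$, and let $e$ be an efficient $\{0,1\}$-valued algorithm on Bob's $n$ views. Then*
$$\limsup_{\kappa\in\mathcal I}|\mathbb E[e\varphi]|\le\mathbb E\,\big|\mathbb E[\varphi\mid\mathcal B^{\otimes n}]\big|,$$
*where the right side is computed in the $n$-th power of the limit space. The same holds for Alice.*

*Proof.* Expand $\varphi=\sum_v\varphi(v,g_1,\dots,g_n)\prod_z\mathbf 1[f_z=v_z]$. For each value $u$ of $f$, choose a $[0,1]$-valued simple function $b_u$ of Bob within $\eta'$ of $\pi_B\mathbf 1[f=u]$ in $L^1$. Replace the factors $\mathbf 1[f_z=v_z]$ one at a time by $b_{v_z}$, evaluated in run $z$.

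One replacement changes one term of $\mathbb E[e\varphi]$ by $\mathbb E[e'\cdot(\mathbf 1[f=u]-b_u)]$, where $|e'|\le\max|\varphi|$. Here $e'$ is a simple function of Bob in run $z$, because it can sample the other runs and the coins of $e$ from an unused string of $\omega$. In the limit, the change is therefore at most $\eta'\max|\varphi|$.

After all replacements, $\varphi$ has become a function of finitely many tests in each run. Its mean absolute value bounds the remaining expectation, and its limit tends to the right side of the claim as $\eta'\to0$. ∎

**A noisy channel.** Put $X=n^{-1/2}\sum_z f_z$ and $Y=n^{-1/2}\sum_z g_z$, and work in the power of the limit space. Given $\mathcal B^{\otimes n}$, the $f_z$ are independent and bounded. Their average conditional variance tends to $\|f\|_2^2-\|\pi_Bf\|_2^2=\sigma^2+O(\eta)$. The conditional mean of $X$ is within $O(\eta)$ of $\rho Y$ in $L^2$.

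For an interval $J$, let $\Phi_J(y)$ be the probability that a normal variable with mean $\rho y$ and variance $\sigma^2$ lies in $J$. By the Berry–Esseen theorem,

$$\mathbb E\,\big|\Pr[X\in J\mid\mathcal B^{\otimes n}]-\Phi_J(Y)\big|\to0\tag{9}$$

as first $n\to\infty$ and then $\eta\to0$. In the same limit, $Y$ becomes standard normal. The same statements hold with the parties exchanged.

Take $J=[1,1+h]$. The parties announce whether $|X|\in J$ and whether $|Y|\in J$, and they *accept* if both hold. For fixed $h$, the acceptance probability has a positive limit. Define $p\in(0,\frac12)$ by $p/(1-p)=e^{-2\rho/\sigma^2}$. For $y\in J$, the normal density gives
$$\frac{\Phi_{-J}(y)}{\Phi_J(y)+\Phi_{-J}(y)}=p+O(h),$$
and the case $y\in-J$ is symmetric.

Let $\varphi=\mathbf 1[\text{accept}]\,(\mathbf 1[XY<0]-p)$. Given any $\zeta>0$, choose $h$, then $\eta$, then $n$. By (9), we can make the bound in Claim 2 smaller than $\zeta\Pr[\text{accept}]$ for both parties.

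The parties repeat this experiment until they accept, at most $\kappa$ times. They output the sign bits $a$ of $X$ and $b$ of $Y$. Let $\nu=a\oplus b$ be the noise. The rejected attempts are independent of the accepted one, and a distinguisher can sample them itself. So every efficient $\{0,1\}$-valued $e$, on either party's view, satisfies $|\mathbb E[e(\nu-p)]|\le\zeta$ for all large $\kappa\in\mathcal I$.

Consequently, given either party's view, $\nu$ cannot be distinguished from an independent Bernoulli$(p)$ bit with advantage above $2\zeta$. Note that $p$ does not depend on $\zeta$.

**Weak OT.** Use this channel in $N$ blocks of $2d$ uses each. In each block, Alice announces $a_1\oplus a_z$ for every $z$, so Bob learns the noise vector up to complement. Call a block *clear* if this vector is constant, and *erased* if it has weight $d$.

Bob picks a random bit $\beta$ and names an ordered pair of blocks. He puts a random clear block in position $\beta$ and a random erased block in position $1-\beta$. If either kind is missing, he names a random pair. Alice picks random bits $x_0,x_1$ and masks each with the bit $a_1$ of the corresponding block. Bob unmasks $x_\beta$ with his bit $b_1$.

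Suppose first that the noise bits are independent Bernoulli$(p)$ bits, independent of the channel views of the party under consideration. Let $\mu$ be the probability that one kind of block is missing. Then:

- Bob errs with probability at most $(p/(1-p))^{2d}+\mu$.
- The named pair is uniform whatever $\beta$ is, so Alice learns nothing about $\beta$.
- In an erased block the two possible noise vectors are equally likely, so Bob's advantage on $x_{1-\beta}$ is at most $\mu$.

Each of these three experiments is an efficient function of one party's channel views and the noise bits. By a hybrid argument, using the true noise changes each probability by at most $4dN\zeta$. Choose $d$ large, then $N$ large, then $\zeta$ small. We obtain an $\epsilon_0$-weak OT on $\mathcal I$, and Fact A completes the proof. ∎

### 7.2 Proof of Theorem 1

**Item 1.** By Lemma 5, the limit space is commuting. Theorem 3 and Lemma 4 give $\mathrm{val}(\Pi)\le\theta$.

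**Item 2.** Take the finite space of tapes, with $\mathcal F_i(T)$ generated by $(\tau(T),s_{-i})$. The tapes that produce a given $\tau(T)$ form a product set. On this set, conditioning on $\mathcal F_i(T)$ averages over $s_i$, and such averages commute. So Theorem 3 applies. The prospects are finite tables, so the attack of Lemma 4 can use them exactly.

**Item 3.** Build the limit space with the oracle as part of the randomness. Tests are now algorithms that make polynomially many queries. We show that this space is commuting.

Let $\mathcal A,\mathcal B$ be as in Section 7.1. Let $\mathcal C\subseteq\mathcal A\cap\mathcal B$ be generated by the tests of $(\tau(T),s_{-\{i,j\}},\omega)$. Take $f$ measurable in $\mathcal A$ and $g$ measurable in $\mathcal B$, both bounded by 1, with $\mathbb E[f\mid\mathcal C]=0$. Approximate them within $\eta$ in $L^1$ by rational-valued simple functions $\tilde f,\tilde g$, also bounded by 1.

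Apply Fact B to a run followed by the evaluation of $\tilde f$ and $\tilde g$. Let $e$ be the sign of the conditional mean of $\tilde f$ given the eavesdropper's view. Then
$$|\mathbb E[\tilde f\tilde g]|\le\mathbb E[e\tilde f]+O(\eta).$$
The sign $e$ is one of the tests generating $\mathcal C$, so $\mathbb E[e\tilde f]\le\eta$ in the limit. As $\eta$ is arbitrary, $\mathbb E[fg]=0$. Hence $\pi_B\pi_A=\mathbb E[\,\cdot\mid\mathcal C]$. This operator is self-adjoint, so $\pi_A$ and $\pi_B$ commute.

Theorem 3 and the attack of Lemma 4 now give (7), with probabilities averaged over the oracle. For almost every fixed oracle, (8) holds with $\gamma$ in the place of $\mathrm{val}(\Pi)$. By Fatou's lemma it also holds on average. Thus $\gamma\le\theta$. ∎

## 8 Coalitional Notions

We end by returning to the three stability notions, now with a bound $t$ on the size of a coalition.

### 8.1 Preliminaries for Coalitions

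An *election* is an $(m,r,1)$-protocol that always names exactly one winner. A coalition $S$ may deviate by any efficient strategy, and it hears the honest messages of each round before it speaks. Let $\triangle_i=\Pr[P_i\text{ wins}]-1/m$ be the resulting gain of $P_i$ over a fair draw.

**Definition 8.1.** An election has one of the following properties if the stated inequality holds for every nonempty $S$ with $|S|\le t$, every deviation of $S$, and all large $\kappa$.

- *$(\epsilon,t)$-immune:* $\triangle_j\ge-\epsilon$ for all $j\notin S$.
- *$(\epsilon,t)$-coalitional Nash:* $\sum_{i\in S}\triangle_i\le\epsilon$.
- *$(\epsilon,t)$-coalitional envy-proof:* $\frac1{|S|}\sum_{i\in S}\triangle_i\le\triangle_j+\epsilon$ for all $j\notin S$.

Here a coalition pools its payoffs, whereas the definitions in [GR14, Yu17] constrain each member separately. Member-wise envy-proofness implies ours with the same $\epsilon$. The member-wise Nash condition with error $\epsilon/t$ implies ours with error $\epsilon$.

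### 8.2 Rounds for Coalitional Stability

**Theorem 4.** *Suppose that io-OT does not exist. Let $1\le h\le m/16$ and $\epsilon\le1/(2m)$. If an $r$-round election has any one of the three properties of Definition 8.1 with $t=m-h$, then*
$$r\ge\frac1{72}\log\frac m{4h}.$$

*Proof.* Split the players into $m'=\lfloor m/h\rfloor$ blocks of size at least $h$, and treat each block as one player. This gives an $(m',r,1)$-protocol. An attack on a block $B$ is a deviation of its complement $S$, and $|S|\le t$.

Let $L=\sum_{i\in S}\triangle_i=-\sum_{j\in B}\triangle_j$ be the loss of the block. Each property implies $L\le\epsilon|B|$. For immunity and the Nash condition this is immediate. For envy-proofness, suppose that $L>0$. Then the coalition's average gain is positive, so $\triangle_j\ge-\epsilon$ for every $j\in B$.

The block therefore wins with probability at least $|B|/(2m)\ge1/(4m')$. With $M=m'/2\ge8$, this is at least $M^{-2}$. Corollary 2 with $d=2$ gives $r\ge\frac1{72}\log M$, and $M\ge m/(4h)$. ∎

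With commitments from one-way functions, the tournament is immune against $m-1$ players up to a negligible error [CCWS21]. The gains in an election sum to zero, so the tournament has the other two properties as well. We obtain the following corollary.

**Corollary 5.** *Suppose that one-way functions exist and io-OT does not. Let $t=m-1$ and $\epsilon=1/(2m)$. For each of the three properties of Definition 8.1, the least number of rounds of an election with that property is $\Theta(\log m)$.*
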